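# The Communication Depth of Adaptive Augmented Island Resampling Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Augmented Island Resampling Particle Filter (AIRPF) runs $m$ filters of $M$ particles each and lets them interact in up to $\log_2 m$ stages. Its adaptive version stops as soon as the effective number of filters reaches a threshold. We determine how many stages are actually executed. For every mixing model with informative observations, and every threshold outside a discrete set, the answer over long data records is $\frac12\log_2(m/M)$ at almost every iteration, up to lower order terms. There is a sharp transition at $M\approx m$, beyond which the filters almost never interact. For a radix $r$ butterfly, the number of skipped stages is the logarithm of $mM$ in base $r^r/(r-1)^{r-1}$. The proof rests on a version of Pascal's rule for the distance to the threshold. We also show that the customary threshold $1/2$ is exceptional, and that stage dependent thresholds reduce the average number of stages to $1/M$, up to logarithmic factors.

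## 1. Introduction

Particle Markov chain Monte Carlo (PMCMC) [1] runs a particle filter through the entire data record at each of its steps, so it pays to spread the filter over many processors. Island particle filters [9] do this by running $m$ filters with $M$ particles each and resampling whole filters. The Augmented Island Resampling Particle Filter (AIRPF) of [5] splits this resampling into $\log_2m$ stages of pairwise exchanges. In the adaptive version studied by Heine [4], the stages are executed in order until the *effective number of filters (ENF)* reaches a threshold $\tau$.

Every executed stage is a round in which entire samples travel between processors. We call the number of stages executed in an iteration its *depth*, and we ask how large the depth is in the long run.

The weight of a filter acquires relative variance of order $1/M$ per iteration. One might therefore expect an interaction once in about $M$ iterations, usually with few stages. We shall see that this is wrong.

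### 1.1 Contributions

Let $N=mM$. Our main result, Theorem 2.1, states that for the radix $r$ butterfly the depth concentrates around

$$
D^*=\big(\log_r m-\log_{b_r}N\big)_+,\qquad b_r=\frac{r^r}{(r-1)^{r-1}}.
$$

For $r=2$ this is $\frac12(\log_2(m/M))_+$. The value depends on neither the model nor the threshold. The theorem applies to any $N/\log N$ or more consecutive iterations. It thus covers indefinite filtering as well as the PMCMC regime, where $N$ is proportional to the record length.

Our second contribution concerns the choice of threshold. A small modification of the rule keeps the ENF above $\tau$ with average depth $(\log N)^{O(1)}/M$. The cost $D^*$ is therefore due to the rule, and ENF control does not require it. We also show that with $\tau=1/2$ the original rule can end up executing all stages but one, however large $M$ is.

Stagewise adaptation was proposed in [5], where it is noted to be efficient if few stages are executed and is assessed numerically. It builds on the adaptive $\alpha$SMC algorithms of [10], whose degree of interaction was also examined numerically. The error bounds in [4] allow for all stages at every iteration, and the limit theorems in [6] concern the non-adaptive butterfly. Adaptive resampling times are analysed in [3] for a fixed horizon and $N\to\infty$, a regime in which the present phenomenon is invisible. Other ways of limiting interaction are studied in [7, 8]. We know of no earlier non-trivial bound on the long run depth, in either direction.

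### 1.2 Formal problem statement

Consider a hidden Markov model with initial law $\pi_0$, transition kernels $K_n$ and a fixed observation sequence with likelihood functions $g_n>0$. Let $\pi_n$ be the prediction filter. Rescaling $g_n$ does not affect the algorithm, so we take $\pi_n(g_n)=1$. We write

$$
Q_n(x,dx')=g_{n-1}(x)K_n(x,dx'),\qquad Q_{t,n}=Q_{t+1}\cdots Q_n,
$$

so that $\pi_tQ_{t,n}=\pi_n$.

Fix an integer $r\ge2$, and let $m=r^S$, $q=1/r$ and $p=1-q$. For $x,y\in\mathbb R^m$ put

$$
\langle x,y\rangle=\frac1m\sum_kx^ky^k,\qquad \|x\|^2=\langle x,x\rangle,\qquad \bar x=\langle x,1\rangle .
$$

Products, ratios and inequalities of vectors are coordinatewise. The normalised ENF of a weight vector $x$ is $\mathcal E(x)=\bar x^2/\|x\|^2$.

The butterfly matrices are $A_s=\mathbf I_{r^{S-s}}\otimes r^{-1}\mathbf 1_r\otimes\mathbf I_{r^{s-1}}$, where $\mathbf 1_r$ is the $r\times r$ matrix of ones. They are commuting orthogonal projections. The product $P_s=A_s\cdots A_1$, with $P_0=\mathbf I_m$, averages over consecutive blocks of $r^s$ filters, which we call *$s$-blocks*.

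If $\tilde W_n$ is the vector of filter weights after observation $n$, the depth is

$$
D_n=\min\{s\ge0:\ \mathcal E(P_s\tilde W_n)\ge\tau\}.\tag{1}
$$

Our problem is to describe the sequence $(D_n)$.

### 1.3 Organisation

Section 2 gives the algorithm and derives the main theorem from three propositions, which are proved in Section 3. Section 4 compares constant and stage dependent thresholds.

## 2. Depth of the Augmented Island Resampling Particle Filter

Let $\pi_n^k$ be the empirical measure of the particles of filter $k$ at time $n$, and let $W_n^k$ be its weight. In each step below, the draws are conditionally independent.

**Algorithm 1 (adaptive AIRPF [4]).** Set $W_0^k=1$ and draw all particles from $\pi_0$. For $n=0,1,\ldots$:

1. Set $\tilde W_n^k=W_n^k\pi_n^k(g_n)$. Each filter resamples its $M$ particles multinomially, with weights $g_n$.
2. For $s=1,\ldots,D_n$, each filter $k$ replaces its sample by a copy of that of a filter $k'$, drawn with probability proportional to $A_s^{kk'}(P_{s-1}\tilde W_n)^{k'}$.
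3. Set $W_{n+1}=P_{D_n}\tilde W_n$, and move every particle by $K_{n+1}$.

**Assumption 1.** There are $\delta,\epsilon\in[1,\infty)$ and $\sigma>0$ such that, for all $n,x,y$,

$$
g_n(x)\le\delta g_n(y),\qquad K_n(x,\cdot)\le\epsilon K_n(y,\cdot),\qquad \mathrm{Var}_{\pi_n}(g_n)\ge\sigma .
$$

The first two conditions are those of [4, 10]. The third excludes uninformative observations, under which the weights would never move. The two-state model of [4, Section 4.1] satisfies all three for every observation sequence.

**Theorem 2.1.** *Let Assumption 1 hold, let $\tau\in(0,1)$, and put $R=\sqrt{\log N\log\log N}$. There is $C=C(r,\tau,\delta,\epsilon,\sigma)$ such that the following hold whenever $N\ge C$, $m\ge(\log N)^C$, and $I$ is a set of at least $N/\log N$ consecutive iterations.*

*(a) For every such $\tau$,*

$$
\frac1{|I|}\sum_{n\in I}\mathbb P(D_n<D^*-CR)\le\frac{C}{(\log N)^{10}} .
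$$

*(b) If $1/\tau$ is not an integer power of $r$, the same bound holds for the events $\{D_n>D^*+CR\}$. If moreover $\log_rm\le\log_{b_r}N-CR$, it holds for the events $\{D_n>0\}$.*

For example, take $r=2$, $M\approx m^a$ and $\tau$ as in (b). If $a<1$, nearly every iteration executes a proportion $(1-a)/2+o(1)$ of the stages. If $a>1$, nearly every iteration executes none. The result is asymptotic, and we have not tried to obtain practical constants.

The following heuristic, which is not used in the proof, explains the formula. Let the *slack* at level $s$ be the margin by which $P_sW_n$ clears the threshold. It is consumed at a rate of about $r^{-s}/M$. When it runs out, it is refilled only to the current slack of the level above, which has shrunk by a factor $p$ since the previous refill.

The refills therefore decrease geometrically. At a typical time, $r-1$ factors of $p$ have accumulated per level, so the slack at level $S-j$ is about $p^{(r-1)j}$. It is exhausted within one iteration when $p^{(r-1)j}<r^j/N$, that is, when $j>\log_{b_r}N$.

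### 2.1 Martingale weights

Throughout, $c$ and $C$ denote positive constants depending only on $r,\tau,\delta,\epsilon,\sigma$, and $N$ is large. We put

$$
L=\log N,\qquad\Lambda=L^{10},\qquad\ell=\lceil L^2\rceil,\qquad\nu_s=\Lambda/\sqrt{Mr^s}.
$$

After discarding at most $3\ell$ times and subdividing $I$, we may assume that $n_0=\min I\ge3\ell$ and $N/\Lambda^2\le|I|\le3N/\Lambda^2$. We rescale all weights so that $\bar W_{n_0-\ell}=1$. A *fraction* of times means their number divided by $|I|$.

An event holds *with overwhelming probability (w.o.p.)* if its complement has probability $O(N^{-a})$ for every $a$, uniformly in the indices involved. This property survives polynomially many intersections. For variables that are surely bounded by a power of $N$, truncation gives two standard facts:

- A w.o.p. bound passes to expectations, and w.o.p. to conditional expectations, with error $O(N^{-a})$. We omit these errors.
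- By Azuma's inequality, a sum of $t\le N$ martingale differences, each w.o.p. bounded by $b\geq N^{-C}$, is w.o.p. $O(Lb\sqrt t)$.

To secure the sure bounds, we stop when $\bar W_n$ leaves $[1/L,L]$. By Lemma 2.4, w.o.p. this does not happen. Pathwise statements below are understood to hold w.o.p.

Under Assumption 1 it is well known [10, (39) and Lemma 2] that

$$
c\le Q_{t,n}1\le C,\qquad\|Q_{t,n}f-\pi_n(f)Q_{t,n}1\|_\infty\le Ce^{-c(n-t)}\|f\|_\infty .\tag{2}
$$

We correct the weights by the future likelihood, as in the usual Feynman–Kac martingale [2]. Let $h_n=Q_{n,n_\infty}1$ for a fixed $n_\infty$ well beyond $I$, and define

$$
\Gamma_n(f)^k=W_n^k\pi_n^k(f),\qquad V_n=\Gamma_n(h_n),\qquad\hat V_n=P_{D_n}V_n,\qquad\zeta_n=V_{n+1}-\hat V_n .
$$

The vectors $\hat V_{n-1},V_n,W_n,\tilde W_n$ are within constant factors of one another.

Since $h_n=g_nK_{n+1}h_{n+1}$ and $K_{n+1}(x,\cdot)\le\epsilon\pi_{n+1}$, we have $|h_n-g_n|\le\delta\epsilon\,\mathrm{Var}_{\pi_{n+1}}(h_{n+1})^{1/2}$. Hence

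$$
\sqrt\sigma\le\mathrm{Var}_{\pi_n}(h_n)^{1/2}+\delta\epsilon\,\mathrm{Var}_{\pi_{n+1}}(h_{n+1})^{1/2}.
$$

Call $n$ *regular* if $\mathrm{Var}_{\pi_{n+1}}(h_{n+1})\ge\sigma/(1+\delta\epsilon)^2$. Of any two consecutive times, at least one is regular.

An iteration consists of $S+2$ *substeps*: the internal resampling, the $S$ stages (a skipped stage does nothing), and the mutation. Let $w$ be the weight vector after a substep, which is known before the substep is carried out. The *noise vector* $e$ of this substep for a function $f$ is defined as follows: $e^k$ is $w^k$ times the new average of $f$ over filter $k$, minus its conditional expectation. The coordinates of $e$ are conditionally independent and centred.

Taking conditional expectations one substep at a time gives

$$
\Gamma_{n+1}(f)=P_{D_n}\Gamma_n(Q_{n+1}f)+\sum_iB_ie_i .\tag{3}
$$

Here $e_i$ is the noise vector of substep $i$, for $f$ in the case of the mutation and for $K_{n+1}f$ otherwise. The matrix $B_i$ is the product of those $A_s$ that are executed later in the same iteration. Taking $f=h_{n+1}$ gives $\zeta_n=\sum_iB_ie_i$.

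Let $\mathbb E_n$ denote expectation given the history $\mathcal F_n$ up to the start of iteration $n$. Note that $D_n$ and $W_{n+1}$ are $\mathcal F_n$-measurable. Put $a_n=m\,\mathbb E_n\bar\zeta_n^{\,2}$.

**Lemma 2.2.** *We have $\mathbb E_n\zeta_n=0$ and*

$$
\mathbb E_n\|P_s\zeta_n\|^2\le r^{-s}a_n,\qquad\mathbb E_n\|(P_s-P_{s+1})\zeta_n\|^2\le pr^{-s}a_n,
$$

*with equalities if $D_n\le s$. Let $\phi$ be an $\mathcal F_n$-measurable vector. If $P_{D_n}\phi=\phi$, then $\mathbb E_n\langle\phi,\zeta_n\rangle^2\le\|\phi\|_\infty^2a_n/m$. If $n$ is regular, then*

$$
\mathbb E_n\langle\phi,\zeta_n\rangle^2\ge c\|\phi W_{n+1}\|^2/N.\tag{4}
$$

*Proof.* The terms $B_ie_i$ are martingale differences, so their second moments add. Independence of the coordinates gives $\mathbb E_n\|P_se_i\|^2=r^{-s}\mathbb E_n\|e_i\|^2$. Each $B_i$ is a contraction that commutes with $P_s$, and $P_sB_i=P_s$ for $s\ge D_n$. Taking $s=S$ gives $a_n=\sum_i\mathbb E_n\|e_i\|^2$, and all the claims except (4) follow.

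For (4), keep only the mutation term and use $K_{n+1}(x,\cdot)\ge\pi_{n+1}/\epsilon$. ∎

**Lemma 2.3.** *Let $e$ be a noise vector of an iteration $n\ge\ell$, for a deterministic function bounded by $C$. Let $\phi$ be a vector known before the substep. Then w.o.p.*

$$
|\langle\phi,e\rangle|\le CL^4\frac{\|\phi w\|}{\sqrt N},\qquad|P_se|\le CL^4\sqrt{\frac{P_s(w^2)}{Mr^s}} .\tag{5}
$$

*Proof.* The second bound is the first applied to indicators of $s$-blocks. For the internal resampling and the mutation, the first bound is Hoeffding's inequality for $N$ independent particles. For a stage, it follows from Hoeffding's inequality for $m$ independent filters, provided that w.o.p. the averages of the function over any two filters differ by $O(L^3/\sqrt M)$ after the internal resampling.

To check this, let $f$ be bounded. Trace any filter at time $n$ back through the samples from which it was copied, and let $\mu_t$ be the empirical measure of its ancestor at time $t$. For a fixed bounded function, every sampling error within every filter is w.o.p. $O(L/\sqrt M)$. Hence $\mu_t(Q_{t,n}f)/\mu_t(Q_{t,n}1)$ changes by $O(L/\sqrt M)$ from $t$ to $t+1$.

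By (2), this ratio is within $Ce^{-c\ell}$ of $\pi_n(f)$ at $t=n-\ell$. Thus $\pi_n^k(f)=\pi_n(f)+O(L^3/\sqrt M)$ for all $k$. Apply this to $g_nf$ and $g_n$, and add the internal resampling error. ∎

Define the *slack* of a vector at level $s$ by

$$
U_s(x)=\bar x^2/\tau-\|P_sx\|^2 .
$$

Then $U_{s+1}(x)-U_s(x)=\|(P_s-P_{s+1})x\|^2\ge0$ and $U_s(W_n)\ge0$. Moreover, $D_n>s$ if and only if $U_s(\tilde W_n)<0$. We shall use the expansion

$$
U_s(x+y)=U_s(x)-2\langle P_sx-\bar x/\tau,\,y\rangle+U_s(y),\qquad|U_s(y)|\le C\|P_sy\|^2.\tag{6}
$$

**Lemma 2.4.** *W.o.p., for all $s$ and all $n_0\le n\le\max I+2$, we have $c\le\bar W_n\le C$, $\|W_n\|\le C$ and $a_n\le\Lambda^2/M$, with $a_n\ge c/M$ if $n$ is regular. Furthermore, for any $x,x'\in\{\hat V_{n-1},V_n,W_n,\tilde W_n\}$,*

$$
\|P_s(x-x')\|\le\nu_s,\qquad|U_s(x)-U_s(x')|\le\min\Big\{\nu_s,\ \nu_s^2+\frac{\Lambda\|V_{n-\ell}\|_\infty}{\sqrt N}\Big\}.\tag{7}
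$$

*Proof.* Since $\mathcal E(W_n)\ge\tau$, every weight vector of iteration $n$ has norm at most $C\bar V_n$. The martingale differences $\bar\zeta_n/\bar V_n$ are surely bounded, and by (5) they are w.o.p. $O(L^5/\sqrt N)$. Thus $\log\bar V_n$ varies by $O(L^6/\Lambda)$ from time $n_0-\ell$ onwards. Together with (4), this proves the first assertions.

Now iterate (3) from time $n-\ell$. By (2), $Q_{n-\ell,n}f=h_{n-\ell}+O(e^{-c\ell})$ for $f\in\{1,g_n,h_n\}$. Each of the four vectors therefore equals $P_{s'}V_{n-\ell}+y$, where $s'=\max_{n-\ell\le t<n}D_t$. Up to an error of norm $N^{-2}$, the vector $y$ is a sum of $O(L^3)$ terms $Be$, with $e$ a noise vector and $B$ a product of butterfly matrices.

By (5), $\|P_sy\|\le CL^7/\sqrt{Mr^s}$. All four vectors have bounded norm, so this gives both bounds by $\nu_s$.

For the last bound, use (6). Its linear term is a sum of terms $\langle B'V_{n-\ell}-\bar V_{n-\ell}/\tau,e\rangle$, where $B'$ is again a product of butterfly matrices. Although $B'$ depends on the future, it has at most $2^S\le N$ possible values. By (5) and a union bound, each term is $O(L^4\|V_{n-\ell}\|_\infty/\sqrt N)$. ∎

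**Lemma 2.5.** *There is $c_0>0$ such that w.o.p., for all $n\in I$ and all $s$ with $r^s\le m/\Lambda$,*

$$
U_{s+1}(\tilde W_n)-U_s(\tilde W_n)\ge\frac{c_0}{Mr^s}.
$$

*Proof.* Condition on everything that precedes the mutation into time $n$. Since $\mathcal E(P_sW_n)\ge\tau$, the Paley–Zygmund inequality shows that a proportion at least $\tau/4$ of the $s$-blocks have average weight at least $\bar W_n/2$. So at least $cm/r^s\ge c\Lambda$ different $(s+1)$-blocks contain such an $s$-block.

In each of them, let $Z$ be the difference between the averages of $\tilde W_n$ over this $s$-block and over another $s$-block. Then $Z$ is a constant plus a sum of independent centred variables of bounded kurtosis, and $\mathrm{Var}\,Z\ge c/(Mr^s)$. Hence $\mathbb EZ^4\le C(\mathbb EZ^2)^2$, and $Z^2\ge c/(Mr^s)$ with probability at least $c$.

These events are independent across the $(s+1)$-blocks, so w.o.p. at least $cm/r^s$ of them occur. Each contributes at least $r^sZ^2/(2m)$ to $\|(P_s-P_{s+1})\tilde W_n\|^2$. ∎

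### 2.2 The slack process

Put

$$
\tilde u_s(n)=U_s(V_n),\qquad u_s(n)=U_s(\hat V_n)=\tilde u_{\max(s,D_n)}(n),\qquad d_s=u_{s+1}-u_s,\qquad\tilde d_s=\tilde u_{s+1}-\tilde u_s .
$$

The step from $n$ to $n+1$ has two parts. The first is a *move* from $u(n)$ to $\tilde u(n+1)$, whose increments we denote by $\Delta$. The second is a *reset* of every level $s<D_{n+1}$. A reset does not decrease $u_s$, and it sets $d_s$ to zero.

By Lemmas 2.2 and 2.4,

$$
\mathbb E_n\Delta u_s=-\Big(r^{-s}-\frac1{\tau m}\Big)a_n,\qquad\mathbb E_n\Delta d_s=pr^{-s}a_n,\qquad\text{if }D_n\le s.\tag{8}
$$

In all cases, $|\mathbb E_n\Delta u_s|\le C\nu_s^2$ and $0\le\mathbb E_n\Delta d_s\le pr^{-s}a_n\le\nu_s^2$.

Suppose that $\eta$ bounds the minimum in (7) on an interval $J$ and at the following time. The choice $\eta=\nu_s$ is always allowed. Then on $J$,

$$
|\Delta u_s|\le\eta,\qquad u_s\ge\tilde u_s\ge-\eta,\tag{9}
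$$

$$
D_n>s\ \Longrightarrow\ \tilde u_s(n)\le\eta\ \text{ and }\ u_s(n-1)\le\eta .\tag{10}
$$

In particular $u_s(n+1)\ge u_s(n)-\eta$. This has two consequences.

First, if $n<n'$ are consecutive reset times of level $s$, then $|u_s(n)|\le\eta(n'-n)$. Therefore

$$
\sum_{n\in J:\,D_n>s}|u_s(n)|\le C+\eta|J|.\tag{11}
$$

Second, the number of times in $J$ with $u_s>z+\eta$ is at most one plus twice the number of regular times with $u_s>z$. The same holds for $u_s<z-\eta$ and $u_s<z$. We refer to this as *passing to regular times*.

For a constant $C_1$ to be fixed in Lemma 3.1, let

$$
s_1=S-\lceil C_1\log L\rceil,\qquad s_2=s_1-\lceil20\log_r\Lambda\rceil,\qquad\Xi=r^{S-s_2}\in[\Lambda^{20},L^C].
$$

The hypothesis on $m$ ensures that $s_2\ge1$. Call a time $n$ *flat* if

$$
L^{-1}\le V_n/P_{s_2}V_n\le L .
$$

Cut $I$ into *windows* of length $T=N/\Xi$, discarding the remainder. A window is *flat* if all its times, and the $2\ell$ times before it, are flat.

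At a flat time, $\|V_n\|_\infty\le CL\sqrt\Xi$. So whenever $n-\ell$ is flat, and in particular within distance $\ell$ of a flat window, the minimum in (7) is at most

$$
\eta_s=\Xi\Big(\frac1{\sqrt N}+\frac1{Mr^s}\Big).
$$

**Proposition 2.1.** *The expected fraction of times not covered by flat windows is $O(1/\Lambda)$.*

For a process $Z(n)$ define

$$
\mu[Z]=\frac M{|I|}\,\mathbb E\sum_{n\text{ in flat windows}}a_nZ(n),
$$

where the expectation is restricted to the event of Lemma 2.4. Then $\mu[1]\le\Lambda^2$. The regular times in flat windows at which an event occurs have expected fraction at most $C\mu[\text{event}]$.

Fix a target level $s_\star=S-j_\star$ such that $\eta_\star:=\eta_{s_\star}\le1$. For $s\ge s_\star$ put $v_s=u_s+2\eta_\star$, so that $\eta_\star\le v_s\le C$ in flat windows. For $0\le j\le j_\star$ define

$$
\Psi_j(z)=\mu\big[\log(1+v_{S-j}/z)\big],\qquad\Phi_j(z)=\mu\big[\log(1+z/v_{S-j})\big].
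$$

These control the upper and the lower tail of the slack, respectively. Both are at most $\Lambda^3$ for $\eta_\star\le z\le N$.

**Proposition 2.2 (Pascal's rule).** *Let $j\le j_\star$, $r^j\ge\Xi^4$ and $\Xi^4\max(r^{-j},\eta_\star)\le z\le N$. Then for $H\in\{\Psi,\Phi\}$,*

$$
H_j(z)\le qH_{j-1}(z)+pH_j(z/p)+\Lambda^{-3}.\tag{12}
$$

**Proposition 2.3.** *Suppose that $1/\tau$ is not an integer power of $r$, and let $\kappa=\exp(-(\log L)^3)$. Then $\mu[v_{S-j}<\kappa^3r^{-j}]\le\Lambda^{-4}$ for all $j\le j_\star$.*

### 2.3 Proof of Theorem 2.1

Let $\omega=p^{r-1}$. Bernoulli's inequality gives $1/r\le\omega\le1/2$, and we have $b_r=r/\omega$. Put $j_c=\log_{b_r}N$. Then $\omega^{j_c}=r^{j_c}/N\ge N^{-1/2}$, so

$$
\eta_\star\le2\Xi\omega^{j_c}\le1\qquad\text{whenever }j_\star\le j_c .
$$

For small $|\vartheta|$ let $\lambda(\vartheta)=q/(1-p^{1-\vartheta})$. The function $H_j(z)=\lambda(\vartheta)^jz^\vartheta$ solves

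$$
H_j(z)=qH_{j-1}(z)+pH_j(z/p).
$$

Also $\lambda(\vartheta)=\sum_{i\ge0}qp^i\,p^{-\vartheta i}$ is an exponential moment of a geometric law with mean $r-1$. Jensen's inequality and Taylor's formula give

$$
\omega^{-\vartheta}\le\lambda(\vartheta)\le\omega^{-\vartheta}e^{C\vartheta^2}.\tag{13}
$$

Take $\theta=\sqrt{(\log L)/L}$, so that $\theta R=\log L$ and $\theta^2S\le C\log L$. We work on the region $0\le j\le j_\star$, $\Xi^4\eta_\star\le z\le N$.

**(a)** We may assume that $D^*>0$. Take $j_\star=\lfloor j_c\rfloor$ and

$$
\bar\Psi_j(z)=\Lambda^3\lambda(-\theta)^j(\Xi^6/z)^\theta .
$$

Every point of the region falls under one of three cases.

- If $z\ge\Xi^2$, then $\Psi_j(z)\le C\Lambda^2/z\le\Lambda^{-3}$.
- If $z\le\Xi^6r^{-j}$, then $\bar\Psi_j(z)\ge\Lambda^3(\omega r)^{j\theta}\ge\Psi_j(z)$ by (13).
- Otherwise Proposition 2.2 applies, and $\Psi-\bar\Psi$ satisfies (12).

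Each use of (12) lowers $j$ or multiplies $z$ by $1/p$, so one of the first two cases is reached within $CL$ steps. Hence $\Psi\le\bar\Psi+CL\Lambda^{-3}$ on the region.

Take $z=\omega^{j_\star}e^{C_2R}$, which lies in the region. If the constant $C_2$ is large enough, (13) gives

$$
\Psi_{j_\star}(z)\le\Lambda^3L^{C-C_2}+CL\Lambda^{-3}\le1/\Lambda .
$$

Now pass to regular times and use Proposition 2.1 and (7). Outside an expected fraction $O(1/\Lambda)$ of times,

$$
U_{s_\star}(\tilde W_n)\le u_{s_\star}(n)+\eta_\star\le3z\le\frac{Ce^{C_2R}}{Mr^{s_\star}} .
$$

At these times Lemma 2.5 gives $U_s(\tilde W_n)<0$ for every $0\le s\le s_\star-CR$. So $D_n>s$ for all such $s$, which proves (a).

**(b)** Take $j_\star=\min(S,\lfloor j_c-2C_2R\rfloor)$ and

$$
\bar\Phi_j(z)=\Lambda^3\lambda(\theta)^jz^\theta .
$$

If $z\ge1$, then $\Phi_j(z)\le\bar\Phi_j(z)$. If $\Xi^4r^{-j}\le z<1$, then Proposition 2.2 applies.

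In the remaining case $z<\min(1,\Xi^4r^{-j})$, put $G=3\Xi^4/\kappa^3$. Since $(1+x)^2\le1+Gx$ for $0\le x\le G/3$, Proposition 2.3 gives

$$
\Phi_j(z)\le\tfrac12\Phi_j(Gz)+\Lambda^{-3}.
$$

Because $G^\theta\le2$, we also have $\bar\Phi_j(z)\ge\frac12\bar\Phi_j(Gz)$. Iterating as in (a) gives $\Phi\le\bar\Phi+CL\Lambda^{-3}$ on the region.

Take $z=\omega^{j_\star}e^{-C_2R}$. Then $z\ge\omega^{j_c}(4/e)^{C_2R}\ge\Xi^4\eta_\star$, and (13) gives $\Phi_{j_\star}(z)\le1/\Lambda$ for large $C_2$. Passing to regular times and using Proposition 2.1, we find that all but an expected fraction $O(1/\Lambda)$ of the times $n$ lie in a flat window and have $u_{s_\star}(n)>\eta_\star$.

By (10), $D_{n+1}\le s_\star$ at these times. Finally, $s_\star\le D^*+CR$, and $s_\star=0$ if $S\le j_c-2C_2R$. ∎

**Remark.** Suppose that step 2 of Algorithm 1 is replaced by a single weighted draw from the $D_n$-block of each filter. Then (3) has fewer noise terms and nothing else changes, so Theorem 2.1 still holds. For $M=1$ and $r=2$ this is the adaptive $\alpha$SMC algorithm of [10, Section 5.3] with fixed pairings. For $\tau$ as in (b), its degree of interaction $2^{D_n}$ is thus $N^{1/2+o(1)}$ at almost all times.

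## 3. Distribution of the slack

Each estimate on the slack below comes from summing the increments of a test function whose behaviour under resets is known.

### 3.1 Flatness of the weights

ENF control alone allows a single weight to be of order $\sqrt m$, and such a weight would make the slack too noisy for Proposition 2.2. We first show that the slack is usually small at a high level. This forces all lower levels to be reset often, which flattens the weights.

**Lemma 3.1.** *If $C_1$ is large enough, the expected fraction of times with $u_{s_1}>\Lambda^{-8}/2$ is $O(1/\Lambda)$.*

*Proof.* Write $[Z]=m^{-1}\mathbb E\sum_{n\in I}a_nZ(n)$, so that $[1]\le3$. Let $s=S-j$, where $1<r^j\le\min(m,N^{1/4})$, and put

$$
F=(u_s-\nu_s)d_s,\qquad\beta_s=r^{-j}\|P_s\hat V_n\|_\infty^2 .
$$

By (10), $F\le0$ just before a reset of level $s$. It vanishes just after, so resets do not decrease $F$.

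If $D_n\le s$, then (6) and Lemma 2.2 bound the conditional second moments of $\Delta u_s$ and $\Delta u_{s+1}$ by $C(r^{-s}a_n\beta_s+\nu_s^4)$. By (8),

$$
\mathbb E_n\Delta F\ge r^{-s}a_n(pu_s-d_s-C\beta_s)-C\nu_s^3 .
$$

If $D_n>s$, then $d_s=0$ and $\Delta F\ge-2\nu_s^3$. The same inequality then holds with an extra error $\nu_s^2|u_s|$. Summing over $I$, and using (11) and $|I|\nu_s^3\le1$, we get

$$
[u_s]\le C\big([d_s]+[\beta_s]+r^{-j}\big).
$$

Next, $\|(P_t-P_{t+1})\hat V_n\|_\infty^2\le mr^{-t}d_t$. Summing over $t\ge s$ and applying the Cauchy–Schwarz inequality gives

$$
\beta_s\le C\Big(r^{-j/2}+\sum_{t=s}^{S-1}r^{-(t-s)/2}d_t\Big).
$$

Define

$$
x_j=[u_{S-j}],\qquad y_j=r^{-j/2}+\sum_{i=1}^jr^{-(j-i)/2}[d_{S-i}] .
$$

We have shown that $x_j\le Cy_j$, and this also holds for $j=0$. Since $[d_{S-j}]=x_{j-1}-x_j$,

$$
x_j+y_j=x_{j-1}+r^{-1/2}y_{j-1}\le(1-c)(x_{j-1}+y_{j-1}).
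$$

Hence $[u_{s_1}]\le\Lambda^{-11}$ for large $C_1$. As $u_{s_1}\ge-\nu_{s_1}$, the expected number of regular times with $u_{s_1}>\Lambda^{-8}/4$ is $O(N/\Lambda^3)$. Passing to regular times completes the proof. ∎

*Proof of Proposition 2.1.* There are at least $\Lambda^{17}$ windows. By Lemma 3.1, all but an expected proportion $O(1/\Lambda)$ of them have a predecessor, and have a successor containing a time with $u_{s_1}\le\Lambda^{-8}/2$. Take such a window, and let $J$ be its union with its predecessor. We show that w.o.p. the window is flat.

By Azuma's inequality, the moves of $u_{s_1}$ over at most $3T$ steps sum to $O(L\nu_{s_1}\sqrt T+T\nu_{s_1}^2)=O(L\Lambda^{-9})$. Resets do not decrease $u_{s_1}$. Therefore $u_{s_2}\le u_{s_1}\le\Lambda^{-8}$ on $J$, and by (7),

$$
U_{s_2}(\tilde W_n)\le2\Lambda^{-8},\qquad U_{s_2}(W_{n+1})\le2\Lambda^{-8},\qquad n\in J.\tag{14}
$$

*Resets are frequent.* Let $s_0$ be the least $s\ge0$ with $Mr^s\ge c_0\Lambda^8/2$. Then $s_0<s_2$, and Lemma 2.5 with (14) gives $D_n\ge s_0$ on $J$.

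For $s_0\le s<s_2$ we have $\nu_s\le C\Lambda^{-3}$. Thus on $J$,

$$
d_s(n)^{1/2}\le U_{s_2}(W_{n+1})^{1/2}+\nu_s\le C\Lambda^{-3}.
$$

Whenever $d_s(n)^{1/2}\le C\Lambda^{-3}$, which is an $\mathcal F_n$-measurable event, we have $|\Delta d_s|\le C\Lambda^{-3}\nu_s$.

Let $T_s=\lceil Mr^s/\Lambda^3\rceil$, and suppose that $T_s+1$ consecutive times in $J$ all had $D_n\le s$. By (8) and Azuma's inequality, $d_s$ would grow by at least $c\Lambda^{-3}-CL\Lambda^{-7/2}$. This contradicts $d_s\le C\Lambda^{-6}$. So every $T_s+1$ consecutive times in $J$ include a reset of level $s$. In particular, one of the first $T/2$ times in $J$ has $D_n\ge s_2$.

*All later times in $J$ are flat.* Let $n'<n$ be times in $J$ with $D_{n'}\ge s_2$ and $D_t<s_2$ for $n'<t<n$. Assume inductively that these intermediate times $t$ are flat.

All weight vectors of such an iteration $t$ are at most $CL\,P_{s_2}V_t$, while $P_s\hat V_t\ge P_{s_2}V_t/L$ for $s\le s_2$. Hence (5) gives

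$$
|P_s\zeta_t|\le\nu_sP_s\hat V_t,\qquad s\le s_2.\tag{15}
$$

For $s_0\le s<s_2$, put $\rho_s(t)=\log(P_sV_t/P_{s+1}V_t)$, and let $t_s\ge n'$ be the last reset time of level $s$ before $n$.

For $t_s<t<n$, (15) shows that each coordinate of $\rho_s(t+1)-\rho_s(t)$ is a martingale difference bounded by $2\nu_s$, plus $O(\nu_s^2)$. Multiply these differences by the indicator that $t$ is flat and $D_t\le s$, and apply Azuma's inequality on all deterministic intervals. This gives

$$
|\rho_s(n)-\rho_s(t_s+1)|\le C\big(L\nu_s\sqrt{T_s}+T_s\nu_s^2\big)\le CL^{-4}.
$$

If $t_s>n'$, then $P_s\hat V_{t_s}=P_{s+1}\hat V_{t_s}$, and (15) gives $|\rho_s(t_s+1)|\le C\nu_s$.

The levels with $t_s=n'$ form an interval $[s',s_2)$. Their values $\rho_s(n'+1)$ sum to $\log(P_{s'}V_{n'+1}/P_{s_2}V_{n'+1})$. This is $O(1)$, because $W_{n'+1}$ is constant on $s_2$-blocks. Likewise $\log(V_n/P_{s_0}V_n)=O(1)$, because $D_{n-1}\ge s_0$.

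Summing over the $O(L)$ levels gives $|\log(V_n/P_{s_2}V_n)|\le C\le\log L$. Thus $n$ is flat, and the induction is complete. ∎

### 3.2 Pascal's rule

*Proof of Proposition 2.2.* Let $s=S-j$. For a function $\psi$ and $u\le y$, put $d=y-u$ and

$$
F(u,y)=\int_{pu}^u\big(\psi(t+d)-\psi(t)\big)\,dt,\qquad\mathcal T\psi(u,y)=\psi(u)-q\psi(y)-p\psi(pu).
$$

The function $F$ vanishes when $u=0$, which is where a reset is triggered. It also vanishes when $d=0$, which is where a reset ends. Its partial derivatives are

$$
F_u=-\psi(u)+q\psi(y-qu)+p\psi(pu),\qquad F_y=\psi(y)-\psi(y-qu).
$$

Thus $-(F_u+qF_y)=\mathcal T\psi$. On the diagonal $u=y$ we have $F_u=-F_y$ and $\mathcal T\psi=pF_y$.

Evaluate $F$ at $(u_s,u_{s+1})$ or at $(v_s,v_{s+1})$, and suppose that $|\psi|\le CL$ on the relevant range. By (8) and the bounds following it,

$$
\nabla F\cdot\mathbb E_n\Delta=
\begin{cases}
r^{-s}a_n\mathcal T\psi+O(La_n/m),&D_n\le s,\\
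\gamma_nr^{-s}a_n\mathcal T\psi\quad\text{for some }\gamma_n\in[0,1],&D_n>s.
\end{cases}\tag{16}
$$

Let $J$ be a flat window. Azuma's inequality, with the indicator that $n+1-\ell$ is flat, gives

$$
\sum_{n\in J}\nabla F\cdot(\Delta-\mathbb E_n\Delta)=O\big(L^2\eta_s\sqrt T\big).\tag{17}
$$

*The function $\Psi$.* Take $\psi(u)=\log(1+(u+2\eta_\star)/z)$ for $u\ge-\eta_\star$, and evaluate $F$ at $(u_s,u_{s+1})$. Since $0\le\psi'\le1/z$, the Taylor remainder of each move is $O(\eta_s^2/z)$. Also $|F|\le|u|d/z$, and $|\mathcal T\psi|\le|u|/z$ on the diagonal.

At a reset time $n$ we have $|\tilde u_s(n)|\le\eta_s$ and $\tilde d_s(n)\le u_s(n)+\eta_s$. The jump of $F$ is therefore at most $\eta_s(|u_s(n)|+\eta_s)/z$. Replacing $\gamma_n$ by $1$ in (16) costs at most $\nu_s^2|u_s(n)|/z$. By (11), $\nu_s^2\le\eta_s$ and $T\eta_s\ge1$, these errors sum to $O(T\eta_s^2/z)$ over $J$.

The increments of $F$ over $J$ sum to $O(L)$. Using $Mr^s=Nr^{-j}$, we obtain

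$$
\begin{aligned}
\frac MT\Big|\sum_{n\in J}a_n\mathcal T\psi\Big|
&\le CMr^s\Big(\frac LT+\frac{L^2\eta_s}{\sqrt T}+\frac{\eta_s^2}z\Big)+CL\Lambda^2r^{-j}\\
&\le CL^2\Xi^{3/2}\big(r^{-j}+N^{-1/2}\big)+\frac{C\Xi^2}z\Big(r^{-j}+\frac{r^j}N\Big)\le\frac C{\Xi^2}.
\end{aligned}
$$

Finally, $\psi(pu_s)=\log(1+pv_s/z)+O(\eta_\star/z)$. Averaging over the flat windows gives

$$
\big|\Psi_j(z)-q\Psi_{j-1}(z)-p\Psi_j(z/p)\big|\le C\Xi^{-2}.\tag{18}
$$

*The function $\Phi$.* Now take $\psi=\log$, and evaluate $F$ at $(v_s,v_{s+1})$. The Taylor remainder need not be small, but it has a sign. Indeed,

$$
F(v,v+d)=\int_p^1v\log\Big(1+\frac d{tv}\Big)\,dt
$$

is non-negative. It is also jointly concave in $(v,d)$, since each integrand is the perspective of a concave function.

Hence $\Delta F\le\nabla F\cdot\Delta$, and resets do not increase $F$. On the diagonal $\mathcal T\log=-p\log p>0$, so replacing $\gamma_n$ by $1$ only increases (16). Summing over $J$ and using (17) as before, we get

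$$
\mu\big[\mathcal T\log(v_s,v_{s+1})\big]\ge-C\Xi^{-2}.
$$

Now $\log(1+z/v)=\log(1+v/z)-\log v+\log z$, and $\mathcal T$ annihilates constants. Subtracting the last inequality from (18) proves (12) for $\Phi$. ∎

### 3.3 Very small slack

*Proof of Proposition 2.3.* We first show that

$$
\mathbb E\,\#\{n\in I:u_{s_2}(n)<\kappa\}\le|I|\Lambda^{-7}.\tag{19}
$$

Choose the integer $i\ge0$ with $r^i<1/\tau<r^{i+1}$. Since $\|P_{S-i}x\|^2\le r^i\bar x^2$ for $x\ge0$, we have $u_{S-i}\ge c$. This is the only use of the hypothesis on $\tau$.

Let $s_2\le s<S-i$, so that $r^{-s}-1/(\tau m)\ge cr^{-s}$. Put $\nu=\nu_{s_2}$, $\alpha=\Lambda^{-10}$ and

$$
F=\min(u_s+\nu,\alpha d_s)\in[0,C\alpha].
$$

Resets do not increase $F$. If $u_s+\nu<\alpha d_s$, then $d_s>0$, so $D_n\le s$, and $\Delta F\le\Delta u_s$. Otherwise $\Delta F\le\alpha\Delta d_s$. Therefore

$$
\mathbb E_n\Delta F\le r^{-s}a_n\big(\alpha-c\,\mathbf 1\{u_s+\nu<\alpha d_s\}\big).
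$$

Summing over $I$ shows that the expected number of regular times with $u_s+\nu<\alpha d_s$ is $O(\alpha N)$. At all other regular times, $u_s+\nu\ge(\alpha/2)(u_{s+1}+\nu)$.

There are $O(\log L)$ levels involved. So outside an expected number $O(\alpha N\log L)$ of regular times,

$$
u_{s_2}+\nu\ge\exp\big(-C(\log L)^2\big)\ge3\kappa .
$$

Passing to regular times gives (19).

Now let $s=S-j$ and $z=\kappa^3r^{-j}$. We may assume that $z>\eta_\star$, since otherwise the event in the proposition is empty. Let $\mathcal A_n\in\mathcal F_n$ be the event that $n$ is regular, both $n$ and $n+1-\ell$ are flat, $u_s(n)<2z$, and $u_{s_2}(n)\ge\kappa$. By (19) and passing to regular times, it suffices to prove that

$$
\sum_{n\in I}\mathbb P(\mathcal A_n)\le|I|\Lambda^{-7}.
$$

We claim that the slack is noisy on $\mathcal A_n$. On this event $u_{s_2}-u_s\ge\kappa/2$, which forces $s<s_2$ and $D_n<s_2$. Put $Z=P_{s_2}V_n$ and $\phi=P_s\hat V_n-\bar V_n/\tau$. Flatness gives $W_{n+1}\ge cZ/L$ and $|P_s\hat V_n-Z|\le LZ$. By orthogonality within each $s_2$-block,

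$$
\|\phi W_{n+1}\|\ge\frac cL\|\phi Z\|\ge\frac cL\big\|(P_s\hat V_n-Z)Z\big\|\ge\frac c{L^2}\big\|P_s\hat V_n-Z\big\|^2\ge\frac{c\kappa}{L^2}.
$$

Since $z>\eta_\star\ge\Xi r^j/N$, we also have $\nu_s^4\le\kappa^3/N$. Thus (4) and (6) give

$$
\mathbb E_n(\Delta u_s)^2\ge\frac{c\kappa^2}{L^4N}\qquad\text{on }\mathcal A_n .
$$

We conclude with a discrete version of the Itô–Tanaka occupation estimate. Let $\chi$ be the $C^1$ function that vanishes on $(-\infty,-3z]$ and has $\chi''=z^{-1}\mathbf 1_{[-3z,3z]}$. It is convex, with $0\le\chi'\le6$. Resets do not decrease $\chi(u_s)$. On $\mathcal A_n$ a move stays within $[-3z,3z]$, so

$$
\Delta\chi(u_s)\ge\chi'(u_s)\Delta u_s+\frac{(\Delta u_s)^2}{2z}\mathbf 1_{\mathcal A_n}.
$$

Summing over $I$ gives

$$
\frac{c\kappa^2}{zL^4N}\sum_{n\in I}\mathbb P(\mathcal A_n)\le C+C|I|\nu_s^2\le Cr^j .
$$

Hence $\sum_n\mathbb P(\mathcal A_n)\le CL^4\kappa N\le|I|\Lambda^{-7}$. ∎

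## 4. Constant vs. stage dependent thresholds

### 4.1 Stage dependent thresholds

Rule (1) stops even when the threshold is cleared by a negligible margin. This suggests raising the threshold slightly with each stage. Thresholds that vary along a tree also appear, for another purpose, in [7]. Put

$$
\frac1{\tau_s}=1+\Big(\frac1\tau-1\Big)\Big(1-\frac sS\Big),\qquad D_n=\min\{s\ge0:\mathcal E(P_s\tilde W_n)\ge\tau_s\}.\tag{20}
$$

Here $\tau=\tau_0<\cdots<\tau_S=1$. The trigger for interaction is unchanged, and $\mathcal E(W_n)\ge\tau$ still holds for all $n$.

**Proposition 4.1.** *Under the hypotheses of Theorem 2.1(a), with (20) in place of (1),*

$$
\frac1{|I|}\sum_{n\in I}\mathbb E D_n\le\frac{C(\log N)^{22}}M .
$$

*Proof.* Lemmas 2.2–2.4 use only that $D_n$ is $\mathcal F_n$-measurable and that $\mathcal E(W_n)\ge\tau$, so they remain valid. If $D_n=s+1$, then

$$
\|(P_s-P_{s+1})\tilde W_n\|^2\ge c\big(\tau_s^{-1}-\tau_{s+1}^{-1}\big)\ge c/L .
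$$

Suppose first that $\nu_s\le1/L$. By (7), the reset at such a time lowers $d_s$ by at least $c/L$. Moves raise $d_s$ by at most $\nu_s^2$ in conditional mean, and $0\le d_s\le C$. Since $|I|\nu_s^2\ge1$, the expected fraction of times with $D_n=s+1$ is $O(L\nu_s^2)$.

If $\nu_s>1/L$, this fraction is trivially at most $L^2\nu_s^2$. In both cases it is at most $CL^{22}/(Mr^s)$. Multiply by $s+1$ and sum over $s$. ∎

For instance, take $r=2$ and $M\approx N^{1/3}$. The original rule executes at least $(\frac16-o(1))\log_2N$ stages at nearly every iteration. Rule (20) gives the same ENF guarantee and interacts in at most a fraction $N^{-1/3+o(1)}$ of the iterations.

### 4.2 The threshold one half

The restriction on $\tau$ in Theorem 2.1(b) cannot be dropped.

**Proposition 4.2.** *Let $r=2$, $\tau=1/2$, $K_n(x,\cdot)=\pi_0$ and $g_n=g$. Suppose that the law of $g$ under $\pi_0$ has a bounded density with compact support in $(0,\infty)$. Then for all $m\ge4$ and $M\ge1$, rule (1) satisfies*

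$$
\lim_{t\to\infty}\frac1t\sum_{n<t}\mathbb P(D_n=S-1)=1 .
$$

*Proof.* In this proof, constants may depend on $m$, $M$ and the law of $g$. The weights $W_n$ form a Markov chain, and all conditioning is on $W_n$.

Since $\|P_{S-1}x\|^2\le2\bar x^2$ for $x\ge0$, we always have $D_n\le S-1$. So the two halves of the population never interact. Let $\varrho_n$ be the logarithm of the ratio of their total weights. The constraint $\mathcal E(W_n)\ge1/2$ forces the normalised weights within the heavier half to be uniform up to $O(e^{-|\varrho_n|/2})$.

The expected logarithmic growth of a half is a symmetric, concave and Lipschitz function of its normalised weights. It is therefore largest for uniform weights, and

$$
\operatorname{sign}(\varrho_n)\,\mathbb E[\varrho_{n+1}-\varrho_n\mid W_n]\ge-Ce^{-|\varrho_n|/2}.
$$

The increments of $\varrho_n$ are bounded. In either direction they exceed $c$ with probability at least $c$.

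For $B>0$ and $A\ge1$, let $f$ be the even convex function with $f(0)=0$ and

$$
f'(x)=\sinh\Big(B\int_0^xe^{-|y|/2}\,dy\Big),
$$

and put $f_A(x)=f(x)-Af(x/A)$. Then $f_A$ is bounded, $f_A'(x)$ has the sign of $x$, $|f_A'|\le|f'|$, and $f_A''\ge f''-C_B/A$.

The Taylor remainder of $f$ is non-negative. Keeping it only on the event that $\varrho_n$ moves away from zero by at least $c$, we get

$$
\mathbb E[f_A(\varrho_{n+1})-f_A(\varrho_n)\mid W_n]\ge(cB-C)\,e^{-|\varrho_n|/2}\sqrt{1+f'(\varrho_n)^2}-C_B/A .
$$

Fix $B$ with $cB>C$, average over time, and then let $A\to\infty$. This shows that the time average of $\mathbb E\,e^{-|\varrho_n|/2}$ tends to zero.

Finally, suppose that $D_n\le S-2$, so that $\mathcal E(P_{S-2}\tilde W_n)\ge1/2$. Then in one of the halves, each of its two quarters carries a share $\frac12+O(e^{-|\varrho_n|/2})$ of that half's weight under $\tilde W_n$. Given $W_n$, the logarithms of the total weights of the quarters are independent and have uniformly bounded densities. Hence

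$$
\mathbb P(D_n\le S-2\mid W_n)\le Ce^{-|\varrho_n|/2},
$$

and the claim follows. ∎
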